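# THE EXACT CONSTANT IN THE STRONG APPROXIMATION OF MULTIDIMENSIONAL RANDOM WALKS

Claude

*Autonomous unpublished manuscript*

Let $\{S_j\}$ be a random walk in $\mathbb R^d$ whose i.i.d. steps have mean zero, identity covariance matrix and a cumulant generating function $\Lambda$ which is finite near the origin. We construct a Wiener process $W$ such that, in the Euclidean norm,

$$\lim_{n\to\infty}\ \max_{j\le n}\frac{|S_j-W(j)|}{\log n}=\frac12\sup_{\theta\ne0}\left|\frac1{|\theta|}-\frac{|\theta|}{2\Lambda(\theta)}\right|\quad\text{a.s.}$$

No coupling does better, since this constant is the lower bound which the Erdős–Rényi law imposes on the one-dimensional projections of the walk. Nothing is assumed about the third moments or the smoothness of the steps. As an application, the best constant, in probability, in the Brownian bridge approximation of the uniform quantile process is $1/2$.

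*Key words and phrases.* Strong approximation, Erdős–Rényi laws, quantile processes, optimal couplings.

## 1. Introduction

Let $X,X_1,X_2,\dots$ be i.i.d. random vectors in $\mathbb R^d$, $d\ge1$. Set $S_j=X_1+\dots+X_j$ and $\Lambda(\theta)=\log Ee^{\langle\theta,X\rangle}$. Denote by $|\cdot|$ the Euclidean norm and by $W$ a standard Wiener process in $\mathbb R^d$. We assume throughout that

(C.1) $X$ has mean zero and identity covariance matrix;

(C.2) $\Lambda$ is finite in a neighborhood of $0$.

The following theorem is due to Komlós, Major and Tusnády (1975, 1976) for $d=1$. It was obtained for general $d$ by Zaitsev (1998), following work of Einmahl (1989).

**THEOREM A.** *There is a coupling with $|S_n-W(n)|=O(\log n)$ a.s. If $|X|\le B$, then for each $n\ge2$ there is a coupling with $P(\max_{j\le n}|S_j-W(j)|>C\log n)\le1/n$, where $C$ depends only on $d$ and $B$.*

Increments over intervals of logarithmic length show that this order is optimal [Bártfai (1966)]. For a unit vector $e$ and $r>0$, set

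$$a(r,e)=\inf_{s>0}\ (\Lambda(se)+r)/s.\tag{1.1}$$

The next statement is the law of Erdős and Rényi (1970) in its full form [see Deheuvels and Devroye (1987)].

**THEOREM B.** *If $\ell=[r^{-1}\log n]$, then $\max_{j\le n-\ell}\langle e,S_{j+\ell}-S_j\rangle/\ell\to a(r,e)$ a.s.*

For $W$ the limit is $\sqrt{2r}$. An increment has two endpoints, so every coupling satisfies

$$\liminf_{n\to\infty}\ \max_{j\le n}\frac{|S_j-W(j)|}{\log n}\ \ge\ \kappa=\kappa(X):=\sup_{r,e}\frac{|a(r,e)-\sqrt{2r}|}{2r}\quad\text{a.s.}\tag{1.2}$$

Deheuvels and Mason (1992) gave the functional form of this loss of invariance for the uniform empirical and quantile processes. On windows of width $cn^{-1}\log n$, the Strassen set is replaced by entropy sets $\Delta_c$ and $\Gamma_c$, built from the Poisson and exponential rate functions. Their results raise the question whether the gap between such limit sets is the only obstruction to Gaussian approximation. For random walks, this asks whether (1.2) is attained.

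Explicit upper bounds were obtained by Bretagnolle and Massart (1989), with the constant 12 for the empirical process. Ye and Austern (2025) gave computable bounds for bounded steps, at the price of a second logarithm. Other proofs of cases of Theorem A are due to Chatterjee (2012), Bhattacharjee and Goldstein (2016) and Krishnapur (2020). The preprint arXiv:2612.19842 gives the lower bound $1/4$ for the empirical and Poisson processes. We know of no published determination of the best constant for a non-Gaussian walk, even when $d=1$.

We will show that (1.2) is attained under (C.1) and (C.2), in every dimension. The difficulty lies in the third moments. They produce an error of order one at each of the $\log n$ dyadic scales, so their total effect has the same order as (1.2). Moreover, the variance of this error involves a Hilbert–Schmidt norm of the third moment tensor, whereas $\kappa$ controls only its operator norm.

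We do not use the dyadic quantile construction. We deform the Gaussian walk into the given one along a flow, in the manner of Moser (1965), using coefficients akin to the Stein coefficients of Chatterjee (2012). Any divergence-free field may be added to the velocity. We use this freedom to move most of the error created at each scale into directions orthogonal to the error already accumulated, by an approachability argument in the sense of Blackwell (1956). What remains is a scalar quadratic form with a computable spectrum. Its contribution is just small enough for a Cameron–Martin shift to remove the excess over $\kappa\log n$.

Section 2 states the results and reduces them to one proposition. The flow is constructed in Section 3 and analyzed in Section 4. Section 5 contains applications.

## 2. The exact constant

Our main results are the following two theorems. We use the convention $1/\infty=0$.

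**THEOREM 2.1.** *Under* (C.1) *and* (C.2), *there is a coupling such that*

$$\lim_{n\to\infty}\ \max_{j\le n}\frac{|S_j-W(j)|}{\log n}=\kappa=\frac12\sup_{\theta\ne0}\left|\frac1{|\theta|}-\frac{|\theta|}{2\Lambda(\theta)}\right|\quad a.s.\tag{2.1}$$

*For every coupling, the lower limit is almost surely at least $\kappa$.*

**THEOREM 2.2.** *Under* (C.1) *and* (C.2), *for every $\varepsilon>0$ there is a $c>0$ with the following property. For all large $n$, there is a coupling such that, with probability at least $1-n^{-c}$,*

$$\max_{j\le n}|S_j-W(j)|\le(\kappa+\varepsilon)\log n\quad\text{and}\quad|S_n-W(n)|\le\varepsilon\log n.$$

From now on $q=\log n$. Set $T(x,y,z)=\frac16E\langle X,x\rangle\langle X,y\rangle\langle X,z\rangle$. We write $T(x)$ and $T(x,y)$ for the associated matrix and vector, and $T_e=T(e,e,e)$. We say that $X$ has a *Gaussian component* if $X=X^\circ+s_0G$ in law, with $s_0>0$ and $G$ standard normal in $\mathbb R^d$ and independent of $X^\circ$.

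Two standard inequalities will be used, with $x$ a large multiple of $q$.

**FACT 1** [Hsu, Kakade and Zhang (2012)]. If $Ee^{\langle v,\zeta\rangle}\le e^{s^2|v|^2}$ for all $v$, and $A\ge0$, then $\langle A\zeta,\zeta\rangle\le Cs^2(\operatorname{tr}A+x\|A\|)$ with probability at least $1-e^{-x}$.

**FACT 2** [the Hanson–Wright and Bernstein inequalities, with decoupling; see Rudelson and Vershynin (2013)]. Let $(\xi_i,\xi_i',\zeta_i)$ be independent centered triples, with $\xi_i,\xi'_i$ uniformly sub-Gaussian and $\zeta_i$ uniformly subexponential. With probability at least $1-Ce^{-x}$,

$$\Big|\sum_{i\ne j}A_{ij}\xi_i\xi_j'\Big|+\Big|\sum_iA_{ii}\zeta_i\Big|\le C(\sqrt x\|A\|_{HS}+x\|A\|).$$

**LEMMA 2.1.** (i) *The two expressions for $\kappa$ agree and are finite. Moreover, $\Lambda(\theta)<\infty$ when $2\kappa|\theta|<1$, and $|T(x,y,z)|\le\kappa|x||y||z|$.*

(ii) *Let $X^{(i)}$ be centered, with covariance $s_i^2\,\mathrm{Id}$, where $s_i\to1$. Suppose that $\Lambda_i$ has the same domain as $\Lambda$, and that $\Lambda_i-\Lambda=(s_i^2-1)|\theta|^2/2+o(1)|\theta|^3$ uniformly on bounded subsets of this domain. Then $\limsup\kappa(X^{(i)}/s_i)\le\kappa$.*

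PROOF. We have (1.1) and its dual, $\Lambda(se)=\sup_r(sa(r,e)-r)$. Hence $|a(r,e)-\sqrt{2r}|\le wr$ for all $r,e$ if and only if

$$\frac{|\theta|^2}{2(1+w|\theta|)}\le\Lambda(\theta)\le\frac{|\theta|^2}{2(1-w|\theta|)_+}\quad\text{for all }\theta.\tag{2.2}$$

This says that $|F|\le w$, where $F(\theta)=1/|\theta|-|\theta|/(2\Lambda(\theta))$. As $s\downarrow0$, $F(se)\to2T_e$ uniformly in $e$. Thus $|T_e|\le\kappa$, and the bound on $T$ follows because a symmetric multilinear form on a Euclidean space attains its norm on the diagonal [Banach (1938)].

Since $\Lambda(se)/s$ increases with $s$, we have $|F(se)|\le|F(Ae)|+1/A$ for $s\ge A$. This shows that $\kappa<\infty$. It also reduces (ii) to bounded sets. There $\Lambda\ge c|\theta|^2$, so that $(\Lambda_i-s_i^2|\theta|^2/2)/(|\theta|\Lambda_i)\to F$ uniformly. □

The next two lemmas create a Gaussian component at small cost.

**LEMMA 2.2.** *Consider independent variables $\beta_i\sim\mathrm{Bernoulli}(p)$, $\beta_i'\sim\mathrm{Bernoulli}(1-\tau)$, symmetric signs $\varepsilon_i$ and standard normal $G_i$. Fix $p,\eta>0$. If $\tau$ is small and $n$ is large, the partial sums of $\beta_i\varepsilon_i$ and of $\beta_i\beta_i'\varepsilon_i+\sqrt{p\tau}G_i$ can be coupled, with the same $(\beta_i)$, so as to differ by at most $\eta q$ up to time $n$ with probability at least $1-n^{-1/4}$.*

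PROOF. We may take $n$ to be a power of 2. Embed a simple random walk in a Wiener process $B$ by successive exits from intervals of radius 1. Let $\nu(t)$ count the exits, and let $\hat B(t)$ be the last exit position. The signs are independent of $\nu$, and Itô's formula gives $\nu(t)-t=2\int_0^t(B-\hat B)\,dB+O(1)$.

Up to bounded errors and a factor 2, our two processes are therefore walks with laws $\pi_N(j)=4^{-N}\binom{2N}{N+j}$, run with the clocks

$$N(j)=\Big[\tfrac12\sum_{i\le j}\beta_i\Big],\qquad N'(j)=\Big[\tfrac12\sum_{i\le j}\beta_i\beta_i'+\tfrac12\nu(p\tau j)\Big].$$

Up to $O(1)$, $N-N'$ is the partial sum process of a vector satisfying the hypothesis of Fact 1, with $s=s(\tau)\to0$ as $\tau\to0$.

Consider the dyadic intervals $H$ of length at least $\ell_0$, where $\ell_0$ is a power of 2 in $[Aq,2Aq)$ and $A=A(p)$ is large. Let $x_H$ be the increment of the first walk on $H$, and $\Delta_H$ the absolute increment of $N-N'$. With probability $1-O(1/n)$, the following hold.

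- Both clocks increase on each $H$ by an amount in $[p|H|/4,|H|]$.
- On each interval of length $\ell_0$, $N-N'$ oscillates by at most $\Delta^*=Cs\sqrt Aq$.
- For every point, summing over the intervals which contain it and their siblings,

$$\sum\Delta_H^2/|H|\le Cs^2q,\qquad\sum x_H^2/|H|\le Cq.\tag{2.3}$$

Here (2.3) follows from Fact 1, because the normalized indicators of these intervals have a Gram matrix of bounded norm. In particular $|x_H|\le p|H|/100$.

Given the clocks, we couple the walks from the top down. The total increments can be made equal with probability $1-n^{-1/3}$. Suppose that the increments $x,x'$ on an interval $H$ of length $\ell$ have been chosen. The increment $j$ of the first walk on the left half has law $P(j)\propto\pi_{N_1}(j)\pi_{N_2}(x-j)$. Let $P'$ be the law with the same $x$ and the second clock. Let $\Delta$ be the sum of the $\Delta_{H'}$ over the two halves $H'$. Restricting both laws to $|j|\le p\ell/50$ changes them by at most $n^{-4}$.

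Put $P_u\propto P^{1-u}P'^u$ and $f=\log(P'/P)$. Since $\pi_N(j+1)/\pi_N(j)=(N-j)/(N+j+1)$, the second differences of $\log P_u$ lie in $[-C/\ell,-c/\ell]$, and

$$|f(j+1)-f(j)|\le C\Delta(|j|+|x|+1)/\ell^2.$$

The mode $j_u$ of $P_u$ lies between $0$ and $x$. Spread each mass $P_u(j)$ uniformly over $[j,j+1)$. A fixed quantile lying in $[j,j+1)$, with $j\ge j_u$, moves with speed at most

$$\sum_{i\ge j}|f(i)-P_uf|\frac{P_u(i)}{P_u(j)}\le C\Delta\,\frac{|j|+|x|+\sqrt\ell}{\ell}.$$

To see this, use $P_u(i)/P_u(j)\le C\exp(-c[(i-j_u)^2-(j-j_u)^2]/\ell)$ and compare with Gaussian integrals. The case $j<j_u$ is symmetric.

Start from the point $j+U_H$, with $U_H$ uniform and independent of the first walk. By Gronwall's inequality we obtain $j'\sim P'$ with

$$|j'-j|\le\rho_H+1\{\min(U_H,1-U_H)\le\rho_H\},\qquad\rho_H=C\Delta(|j|+|x|+\sqrt\ell)/\ell.$$

Next change $x$ into $x'$ by reversing randomly chosen signs, all in the same direction. This changes $j'$ by an amount between $0$ and $x'-x$. The error at the midpoint of $H$ is thus within $|j'-j|$ of the interval spanned by the errors at its endpoints.

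By (2.3), $\sum\rho_H\le Csq$ along every chain of intervals. Given the first walk and the clocks, the indicators are independent. Their sum along a chain exceeds $\eta q/8$ with probability at most $(Cs/\eta)^{\eta q/8}\le n^{-3}$.

Finally, on an interval of length $\ell_0$, both walks are random arrangements of given signs. We pass from one to the other by $O(\Delta^*)$ random insertions, deletions and reversals, followed by reversals in one direction. This adds $O(\Delta^*)$ to the error. It remains to take $\tau$ small. □

**LEMMA 2.3.** *For every $\varepsilon>0$ there is an $\tilde X$ satisfying* (C.1) *and* (C.2), *with a Gaussian component and $\kappa(\tilde X)\le\kappa+\varepsilon$, such that for large $n$ the two walks can be coupled within $\varepsilon q$ up to time $n$, with probability at least $1-n^{-1/5}$.*

PROOF. Choose affinely independent points $x_0,\dots,x_d$ in the support of $X$. Suppose that $x_i$ is not an atom. The part of the support in the open ball of radius $\eta$ about $x_i$ spans an affine space of some dimension $d'\ge1$. Choose $d'+1$ affinely independent points of this part, and let $\nu$ be the equal mixture of the laws of $X$ conditioned on very small neighborhoods of them. When standardized in that affine space, $\nu$ is carried by the ball of radius $2\sqrt d$.

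The law of $X$ dominates a multiple of $\nu$. In this component, replace $\nu$ by a uniform law on $d'+1$ points with the same mean and covariance. Two applications of Theorem A show that this costs at most $C_d\eta q$. We may thus assume that $X$ has affinely independent atoms, again called $x_0,\dots,x_d$.

Now write $X=Y+\beta\varepsilon(x_1-x_0)/2$, where $Y=(x_0+x_1)/2$ on $\{\beta=1\}$ and the sign $\varepsilon$ is independent of $(Y,\beta)$. Lemma 2.2 produces an independent Gaussian summand in the direction $x_1-x_0$. The other summand keeps the atoms, so we may repeat the operation with $x_2,\dots,x_d$.

These operations preserve the first two moments and the domain of $\Lambda$. They change $\Lambda$ by $O(\eta^3+\tau)|\theta|^3$ on bounded sets, so Lemma 2.1(ii) applies. □

Denote by $\operatorname{rad}A$ the radius of the smallest ball containing $A\subset\mathbb R^d$. For a dyadic interval $H\subset(0,m]$ of length $|H|\ge1$, let $H^*$ be the set of points of $[0,m]$ within distance $|H|$ of $H$. The following proposition is proved in Sections 3 and 4.

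**PROPOSITION 2.1.** *Assume that $X$ has a Gaussian component, and let $k>\kappa$ and $\eta>0$. For large $n$ there exist an integer $b\ge1$, a power of two $m$ with $n\le m=O(n)$, a coupling, and random variables $M_H$ with $Ee^{M_H}\le n^\eta$, such that with probability at least $1-1/n$, for all $H$,*

$$\operatorname{rad}\{S_j-W(j):j/b\in H^*\}\le k(2\log|H|+M_H)+\eta q.\tag{2.4}$$

PROOF OF THEOREM 2.2. By Lemma 2.3 we may assume that $X$ has a Gaussian component. Put $k=\kappa+\varepsilon$. By Lemma 2.1(ii) we may write $X=sX'+s'G$, with $s^2+s'^2=1$ and $s'>0$, where $X'$ has a Gaussian component and $\kappa(X')<k$. Apply Proposition 2.1 to $X'$, and let $e_j=S_j'-W'(j)$. We take $\eta\le\min(k,1)/10$ so small that $c=(\varepsilon-\eta)/k-\eta>0$.

Call $H$ *bad* if the radius in (2.4) exceeds $r=(k+\varepsilon)q$, and *good* otherwise. The right side of (2.4) exceeds $r$ with probability at most $|H|^2n^{-1-c}$, and there are $m/|H|$ intervals of each length. Outside an event of polynomially small probability, we therefore have

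$$\sum_{H\text{ bad}}|H|^{-1}\le n^{-c/2}.\tag{2.5}$$

Outside another such event, (2.4) gives $\max|e_j|\le Cq$. Applied with $|H|\le n^{1/10}$ and $M_H\le q/5$, it also shows that $e$ has diameter at most $r$ on $[0,n^{1/20}]$ and on $[n-n^{1/20},n]$.

By (2.5), the maximal good intervals $H_1,H_2,\dots$ partition $(0,m]$. The union of two consecutive ones lies in $H^*$, where $H$ is the longer of the two. The errors over $H_i\cup H_{i+1}$ thus lie within $r$ of some point $c_i$. Let $h$ run linearly from $c_{i-1}$ to $c_i$ on $bH_i$, with the obvious convention at both ends. Then $|e_j-h(j)|\le r$.

On the two end intervals of length $n^{1/20}$, take convex combinations of $h$ with $0$ and with $e_n$, using linear weights. This keeps the bound and gives $h(0)=0$ and $h(n)=e_n$. Every $H_i\ne(0,m]$ has a bad parent, so

$$\int_0^n|\dot h|^2\le Cq^2(n^{-c/2}+n^{-1/20}).$$

By the Cameron–Martin formula, conditionally on $(S',W')$ there are Wiener processes $B$ and $B'$ with $s'B'=s'B+sh$, except with polynomially small probability. Take $S=sS'+s'B$ and $W=sW'+s'B'$. Then $S-W=s(e-h)$, and $\varepsilon$ is arbitrary. □

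PROOF OF THEOREM 2.1. Theorem 2.2 holds with failure probability $1/\log n$ for some sequence $\varepsilon(n)\downarrow0$ with $\varepsilon(n)\ge1/\log n$. Concatenate independent such couplings on blocks of lengths $n_{i+1}=\lceil n_i^{1+\sqrt{\varepsilon(n_i)}}\rceil$, and put $q_i=\log n_i$. Then $q_{i+1}/q_i\to1$ and $\sum1/q_i<\infty$. The errors at the ends of the blocks add up, almost surely, to at most a finite constant plus

$$\sum_{i<j}\varepsilon(n_i)q_i\le\sum_{i<j}\sqrt{\varepsilon(n_i)}\,(q_{i+1}-q_i)=o(q_j).$$

The Borel–Cantelli lemma gives the upper bound, and (1.2) gives the lower bound. □

## 3. A flow from the Gaussian walk to the given walk

Assume that $X$ has a Gaussian component. Fix $\kappa<k_1<k_2<k$ and a small $\varepsilon_0>0$. Group the steps into *cells* of length $b=[\varepsilon_0q]$. Constants $C$ may depend on these data. All estimates are uniform in the time $u\in[0,1]$ of the flow. Let $\chi$ be smooth and nondecreasing, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$.

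### 3.1. One cell

Let $\Phi$ be the Legendre transform of $\Lambda$. It is an infimal convolution with a quadratic function, hence finite and $C^1$.

**LEMMA 3.1.** *There is a $C^1$ function $\Phi_u(x)$ on $[0,1]\times\mathbb R^d$, tending to infinity with $|x|$, such that $\Phi_0=|x|^2/2$, $\Phi_1=\Phi$, $\Phi_u(0)=0$, $\langle x,\nabla\Phi_u\rangle>0$ for $x\ne0$, and*

$$|\partial_u\Phi_u|\le2\kappa\,\Phi_u|\nabla\Phi_u|.\tag{3.1}$$

*As $x\to0$, $\nabla\Phi_u=x+O(|x|^2)$ and $\partial_u\Phi_u=-T(x,x,x)+O(|x|^4)$.*

PROOF. The set $\{\Phi\le r\}$ has support function $a(r,\cdot)$. Define $\{\Phi_u\le r\}$ to be the Minkowski combination with support function $a_u=ua+(1-u)\sqrt{2r}$.

The function $a(\cdot,e)$ is the inverse of the rate function of $\langle e,X\rangle$. It is therefore concave and $C^1$, and $\partial_ra$ is positive and jointly continuous. For $x\ne0$, $\Phi_u(x)$ is the maximum over $e$ of the root $r$ of $a_u(r,e)=\langle e,x\rangle$. The maximizer is the outer normal at $x$, which is unique because both summands have $C^1$ boundaries. The envelope theorem gives

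$$\nabla\Phi_u=e/\partial_ra_u,\qquad\partial_u\Phi_u=-(a(r,e)-\sqrt{2r})\,|\nabla\Phi_u|.$$

This proves (3.1). For small $r$ we have the differentiable expansion $a=\sqrt{2r}+2T_er+O(r^{3/2})$, and $x=\sqrt{2r}e+O(r)$. The remaining assertions follow. □

We write $x=y/\sqrt b$ and $V_u(y)=\min(b\Phi_u(x),300q)$. Let $\phi$ be the standard normal density and $\bar T=ET(G,G)$. Given a density $p_u$, put $\sigma=-\nabla\log p_u$. For a matrix field $F$, put $\delta F=-p_u^{-1}\operatorname{div}(Fp_u)$, the divergence being taken by rows.

**LEMMA 3.2.** *For large $n$ there are positive densities $p_u$, of class $C^1$ in $(u,y)$, with mean zero and identity covariance. There are also $p_u$-centered matrix fields, $g$ symmetric and $\tilde g$ antisymmetric, such that the following hold with $D=\delta(g+\tilde g)$.*

(a) *The laws $p_0$ and $p_1$ are within $n^{-150}$, in total variation, of $\phi$ and of the law of $S_b/\sqrt b$. For test functions $f$, $\partial_u\int fp_u=b^{-1/2}\int\langle g,\nabla^2f\rangle p_u$.*

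(b) *We have $p_u\le Ce^{-|y|^2/C}$, $|\sigma|+|g|+|\tilde g|\le C(1+|y|)$ and $|\delta g|+|\delta\tilde g|\le C(1+|y|^2)$. Locally uniformly, $p_u\to\phi$, $\sigma\to y$, $g\to T(y)$ and $\delta g\to T(y,y)-\bar T$.*

(c) *The set $\{V_u<300q\}$ has probability at least $1-n^{-200}$. On it, $|D|\le2k_1V_u+C$ and $\partial_uV_u+b^{-1/2}\langle D,\nabla V_u\rangle=o(q)$.*

(d) *A vector $y\sim p_u$ can be coupled with $z\sim\phi$, measurably in $u$, so that $y-z\to0$ in probability and $k_1V_u(y)\le k_2|z|^2/2+C$.*

PROOF. STEP 1. Let $p$ be the density of $S_b/\sqrt b$, and set $U(y)=-\log p(y)-b\Phi(x)-\frac d2\log2\pi$. By Cramér's theorem and Varadhan's lemma, $b^{-1}\log p(\sqrt bx)\to-\Phi(x)$. Adding $|x|^2/(2s_0^2)$ makes these functions convex, so their gradients converge as well. On compact sets of $x$, therefore,

$$U=o(b),\qquad\nabla U=o(\sqrt b).\tag{3.2}$$

For small $|x|$, exponential tilting and Fourier inversion give $\nabla U=O(b^{-1/2})$ and

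$$U=\tfrac12\log\det\nabla^2\Lambda(\nabla\Phi(x))+O(1/b)=3\langle\bar T,x\rangle+O(|x|^2+1/b).$$

Choose $A$ such that $b\Phi_u>300q$ for $|x|\ge A-1$. Let $\mathcal U_u$ equal $b\Phi_u+uU$ for $|x|\le A$, and $C_1|y|^2$ for $|x|\ge A+1$. In between, interpolate with a monotone radial cutoff, taking $C_1$ so large that the second expression is the greater. Then

$$-\sqrt b\,\partial_u\mathcal U_u=\mathsf H(y)+O((1+|y|^4)/\sqrt b),\qquad\mathsf H(y)=T(y,y,y)-3\langle\bar T,y\rangle.$$

Under $\phi$, $\mathsf H$ is orthogonal to all polynomials of degree at most two. The mass, mean and covariance of $e^{-\mathcal U_u}$ thus have $u$-derivatives $O(1/b)$. Define $p_u$ by normalizing the mass and standardizing with an affine map. This map differs from the identity by $O(1/b)$, and by $O(n^{-200})$ at $u=0,1$.

We have $|\sigma|\le C(1+|y|)$ and $\langle\sigma,y\rangle\ge c|y|^2-C$. For $|x|\le A-\frac12$,

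$$\sigma=\sqrt b\,\nabla\Phi_u+o(1+|y|),\qquad\sqrt b\,\partial_u\log p_u=-b^{3/2}\partial_u\Phi_u+O(1+|y|)+o(|y|^3).\tag{3.3}$$

Also $\int e^{sV_u}p_u$ is bounded for each $s<1$.

STEP 2. Put $\chi_b=1-\chi(b^{-1/8}|y|)$, $g_0=\chi_bT(y)\phi/p_u$, and

$$F=\sqrt b\,\partial_u\log p_u-p_u^{-1}\operatorname{div}\operatorname{div}(g_0p_u).$$

Then $F$ is $p_u$-orthogonal to affine functions, and $|F|\le C(1+|y|^3)$. Since $\operatorname{div}\operatorname{div}(T(y)\phi)=\mathsf H\phi$, $F$ tends to zero locally uniformly.

Following Bogovskiĭ (1979), let $v$ be uniform in the unit ball, put $e=(y-v)/|y-v|$, and define for $i=1,2$

$$F_i(y)=E_v\Big[e^{\otimes i}\int_0^\infty s^{i-1}F(y+se)\frac{p_u(y+se)}{p_u(y)}\Big(1+\frac s{|y-v|}\Big)^{d-1}ds\Big].$$

Taylor's formula along rays from $v$ gives $\int Ffp_u=\int\langle F_2,\nabla^2f\rangle p_u$ and $\delta F_2=F_1$. For large $|y|$, the density ratio is at most $e^{-cs(|y|+s)}$. Hence $|F_i|\le C(1+|y|)^{3-i}$, and $F_i\to0$ locally uniformly. Take $g=g_0+F_2$. It is centered because the covariance of $p_u$ is constant.

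STEP 3. Let $b$ and $|y|$ tend to infinity, with $|x|\le A-1$. Substitute $s=s'/|y|$ in $F_1$ and use (3.3). Dominated convergence gives

$$\delta g=\chi_bT(y,y)+(1-\chi_b)\,b\,\xi(x)+o(|y|^2),\qquad\xi=-\frac{x\,\partial_u\Phi_u}{\langle x,\nabla\Phi_u\rangle}.$$

Fix $k_0\in(\kappa,k_1)$. Near $0$, both $|T(x,x)|$ and $|\xi(x)|$ are at most $2k_0\Phi_u$. By (3.1), the field $\xi^*=-\nabla\Phi_u\,\partial_u\Phi_u/|\nabla\Phi_u|^2$ obeys this bound everywhere.

The difference $\xi^*-\xi$ is orthogonal to $\nabla\Phi_u$. It therefore equals $\Gamma\nabla\Phi_u$ for an antisymmetric matrix $\Gamma$, continuous in $(u,x)$ for $x\neq0$. Cut $\Gamma$ off near $0$ and beyond $|x|=A$, and replace it by a close smooth approximation. Let $\tilde g$ be $\sqrt b\,\Gamma(x)$ minus its mean, which is exponentially small in $b$. Up to the effect of this mean, $\delta\tilde g$ vanishes near $x=0$, and it equals $b\Gamma\nabla\Phi_u+o(b)$ elsewhere. This proves (c).

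STEP 4. Let $V'=|y|^2/2$ for $|y|\le b^{1/8}$, and $V'=V_u$ otherwise, so that $|V'-V_u|\le1$. Define $|z|$ as the randomized quantile transform of $V'$. Given $V'$, couple $y/|y|$ maximally with a uniform direction $z/|z|$. The law of $(V',y/|y|)$ converges in total variation to that of $(|z|^2/2,z/|z|)$. Moreover, $P(V'\ge t)\le C_se^{-st}$ for every $s<1$. This proves (d). □

**LEMMA 3.3.** *Let $\Omega=\max_{0\le j\le b}|S_j-S_b/2|$. For large $n$, on $\{V_1(y)<300q\}$,*

$$P\big(\Omega>k_1(V_1(y)+s)+C_0b\ \big|\ S_b=\sqrt b\,y\big)\le e^{-s}\quad\text{for all }s\ge0,$$

*where $C_0$ does not depend on $\varepsilon_0$.*

PROOF. Bound $e^{\Omega/k_1}$ by the sum of $\exp\langle\theta,S_j-(S_b-S_j)\rangle$ over $j$, and over $\theta$ in a fine finite net of the sphere of radius $1/(2k_0)$. By Lemma 2.1(i), each term has mean at most $e^{C_0'b}$. Under the corresponding tilted law, $S_b/\sqrt b$ still has its Gaussian component, and hence a bounded density. Thus $E(e^{\Omega/k_1}\mid y)\le Cbe^{C_0'b}/p(y)$. Apply (3.2) and Markov's inequality. □

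### 3.2. Bilinear forms

We will choose parameters in the following order: $\gamma$ small, integers $M$ and $J$ large, $R$ large, and an integer $N$ large. Put

$$L=\lceil(1+\log_2n)/N\rceil,\qquad m=2^{NL-1}.$$

Identify $\mathbb R^m$ with the step functions on $(0,m]$. Let $1_i$ be the indicator of $(i-1,i]$, and let $(h_I)$ be the Haar basis, with coefficients $f_I=\langle f,h_I\rangle$. An interval $I$ has *level* $j(I)=\log_2|I|\ge1$. The constant basis function is assigned the interval $(0,2m]$. *Stage* $s\in\{1,\dots,N\}$ consists of the levels in $((s-1)L,sL]$.

Let $c$ be a bounded, real, even function on the plane $\lambda_1+\lambda_2+\lambda_3=0$. Define

$$\mathcal F_c(f,g,h)=\frac1{4\pi^2}\iint c\,\hat f(\lambda_1)\hat g(\lambda_2)\hat h(\lambda_3)\,d\lambda_1d\lambda_2,$$

so that $\mathcal F_1(f,g,h)=\int fgh$. If $|c|\le C|\lambda_3|/|\lambda|$, define also

$$B_t^c(f,g)=\frac1{4\pi^2}\iint\frac{ic}{\lambda_3}e^{-i\lambda_3t}\hat f(\lambda_1)\hat g(\lambda_2)\,d\lambda_1d\lambda_2.$$

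This form is bounded on $L^2$ by Hilbert's inequality, and $\mathcal F_c(f,g,1_{(t',t]})=B^c_t(f,g)-B^c_{t'}(f,g)$. We will use

$$c_0=1+\frac{2(|\lambda_3|-|\lambda_1|)}{|\lambda_1|+|\lambda_2|+|\lambda_3|},\qquad\psi=\prod_{i=1}^3\chi\Big(\frac{|\lambda_i|}{\gamma|\lambda|}\Big),\qquad Q_t^0=B_t^{c_0\psi},\qquad Q_t^1=B_t^{\psi}.$$

Note that $c_0-1$ is antisymmetric in $(\lambda_1,\lambda_3)$, that $|c_0|\le4|\lambda_3|/|\lambda|$, and that $Q^1_t$ is symmetric.

Inserting the factors $\chi(2^{l+1}|\lambda|)-\chi(2^l|\lambda|)$ decomposes either form as $\sum_{l\in\mathbb Z}K_{t,l}$. The kernel of $K_{t,l}$ is a fixed Schwartz function, dilated by $2^l$ and centered at $(t,t)$. With $C$ now depending on $\gamma$,

$$|K_{t,l}(h_I,h_{I'})|\le Cw_{t,l}(I)w_{t,l}(I'),\tag{3.4}$$

where, for $I$ of level $j$,

$$w_{t,l}(I)=\min(2^{3(j-l)/2},2^{(l-j)/2})\big(1+2^{-\max(j,l)}\operatorname{dist}(t,I)\big)^{-3}.$$

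For the constant function we take $w_{t,l}=2^{-|l-j|/2}$ instead. If $|t-t'|\le2^l$, then $K_{t,l}-K_{t',l}$ satisfies (3.4) with the extra factor $|t-t'|2^{-l}$.

Put $\omega_t(I)=\sum_lw_{t,l}(I)^{4/5}$ and $\|f\|_t^2=\sum_I\omega_t(I)|f_I|^2$. The sum of $\omega_t$ over any one level is bounded, and so is $\sum_Iw_{t,l}(I)^{4/5}$. The Cauchy–Schwarz inequality gives the following.

**FACT 3.** The terms $K_{t,l}(h_I,h_{I'})f_If'_{I'}$ have total absolute value at most $C\|f\|_t\|f'\|_t$. Those in which $I$ or $I'$ satisfies $|j(I)-l|\ge M$ or $\operatorname{dist}(t,I)>2^M|I|$ have total absolute value at most $C2^{-M/10}\|f\|_t\|f'\|_t$.

The next lemma is the numerical core of the proof. We will need $0.33<1/3$.

**LEMMA 3.4.** (i) *We have $\|Q_t^1\|\le\frac12+O(\sqrt\gamma)$.*

(ii) *Let $\beta_0<2/3$, and let $\gamma$ be small. Let $\zeta=\sum\zeta_Ih_I$ have independent standard normal coefficients, indexed by any subset of one stage. Uniformly for $|\beta|\le\beta_0$,*

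$$E\exp\big(\beta\{Q_t^0(\zeta,\zeta)-EQ_t^0(\zeta,\zeta)\}\big)\le2^{0.33L+o(L)}.$$

PROOF. Take $t=0$, which a translation of the basis permits, and a homogeneous symbol $c$ symmetric in $(\lambda_1,\lambda_2)$. In Fourier variables, $B^c_0$ is the operator with kernel $ic/(2\pi(\lambda'-\lambda))$, where $\lambda=\lambda_1$ and $\lambda'=-\lambda_2$. The substitution $\lambda=\pm e^v$ turns it into a convolution on $L^2(\mathbb R;\mathbb C^2)$. Its multiplier has eigenvalues $\pm\mu(\tau)$, where

$$\mu^2=\Big(\frac1{2\pi}\int_0^\infty\frac{c_+(v)\sin\tau v}{\sinh(v/2)}dv\Big)^2+\Big(\frac1{2\pi}\int_0^\infty\frac{c_-(v)\cos\tau v}{\cosh(v/2)}dv\Big)^2\tag{3.5}$$

and $c_\pm(v)$ is the value of $c$ at $\lambda'/\lambda=\pm e^v$.

For $c=1$, the two brackets are $\frac12\tanh\pi\tau$ and $\frac12\operatorname{sech}\pi\tau$. The cutoff $\psi$ at large $v$ changes them by $O(\sqrt\gamma)$. Near $v=0$, $\psi$ is a mixture of indicators $1\{v>v_0\}$ with $v_0=O(\gamma)$. Each of these subtracts $\pi^{-1}\operatorname{Si}(v_0\tau)+O(\gamma)$ from the first bracket. For $0\le\tau\le\gamma^{-1/2}$ this is $O(\sqrt\gamma)$. For larger $\tau$, use $0\le\operatorname{Si}<\pi$. This proves (i).

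The symmetrization of $c_0$ is $3|\lambda_3|/\sum|\lambda_i|$, for which $c_+=\frac32(1-e^{-v})$ and $c_-=\frac32$. By (3.5),

$$1-\tfrac{16}9\mu^2=\tanh^2\pi\tau-\frac{4\tau^2}{\pi^2(\tau^2+1/4)^2}\ \ge\ \tanh^2(\pi\tau)\Big(1-\frac{4/\pi^2}{\tau^2+1/2}\Big).$$

The inequality is equivalent to $\sinh^2\pi\tau\ge8\tau^2+16\tau^4$, which follows from $\sinh^2x\ge x^2+x^4/3$. Hence $\mu\le3/4$, and

$$-\frac1{4\pi}\int_{\mathbb R}\log\big(1-\tfrac{16}9\mu^2\big)d\tau\le\frac18+\frac12\Big(\sqrt{\tfrac12}-\sqrt{\tfrac12-\tfrac4{\pi^2}}\Big)<0.325.\tag{3.6}$$

Inserting $\psi$ changes $\mu$ by an amount tending to zero with $\gamma$, uniformly and in $L^2$.

Let $Q$ be the symmetric operator of $Q^0_t$, and let $P$ project on the given basis elements. Let $P'$ project on the frequencies $2^{-sL}\le|\lambda|\le2^{-(s-1)L}$, where $s$ is the stage. The logarithm of the expectation in (ii) is $\operatorname{tr}F(PQP)$, where $F(x)=-\frac12\log(1-2\beta x)-\beta x$.

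For all but boundedly many $l$, $P'K_{t,l}P'$ equals $K_{t,l}$ or $0$. In the second case, $\|PK_{t,l}P\|_{HS}$ decays geometrically with the distance from $l$ to the stage. Thus $\|P(Q-P'QP')P\|_{HS}\le C$, while $\|P'QP'\|_{HS}=O(\sqrt L)$.

Since $F$ is convex and nonnegative, Jensen's inequality for compressions [Berezin (1972)] gives

$$\operatorname{tr}F(PQP)\le\operatorname{tr}P'F(Q)P'+O(\sqrt L)=-\frac{L\log2}{4\pi}\int\log(1-4\beta^2\mu^2)\,d\tau+O(\sqrt L).$$

Now use (3.6). □

### 3.3. Directions

For a vector-valued $f$, a matrix-valued $F$ and a bilinear form $B$, write $B[f,F]=\sum_{I,I'}B(h_{I'},h_I)F_If_{I'}\in\mathbb R^d$. For $|\theta|\le1$ and $x\in\mathbb R^d$, put

$$x_\theta=(\mathrm{Id}-\theta\theta^{\mathsf T})\,T(\theta,x+\langle\theta,x\rangle\theta),\qquad A_\theta(x)=x_\theta\theta^{\mathsf T}-\theta x_\theta^{\mathsf T},\qquad A'_\theta(x)=T_\theta\langle\theta,x\rangle\theta\theta^{\mathsf T}.$$

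Thus $A_\theta$ is antisymmetric and $A'_\theta$ is symmetric. Define the vector-valued quadratic form

$$\mathcal Q_{t,\theta}(f)=Q_t^1[f,T(f)+A_\theta(f)]+(Q_t^0-Q_t^1)[f,A'_\theta(f)].$$

If $|\theta|=1$, then $\langle x_\theta,x\rangle=T(\theta,x,x)-T_\theta\langle\theta,x\rangle^2$. Since $Q_t^1$ is symmetric, it follows that

$$\langle\theta,\mathcal Q_{t,\theta}(f)\rangle=T_\theta\,Q_t^0(\langle\theta,f\rangle,\langle\theta,f\rangle).\tag{3.7}$$

In the direction $\theta$, only a one-dimensional form remains.

Let $\mathbb A$ denote the average over a threshold $r$, with $\log r$ uniform on $[\log R,2\log R]$. Put $f_I^<=f_I1\{|f_I|\le r\}$ and $f^>=f-f^<$. Let $f^{<,s}$ be the part of $f^<$ in stage $s$, and let $\operatorname{tr}_s\mathcal Q$ be the mean of $\mathcal Q$ for standard normal coefficients in stage $s$.

Given $f$ and $t$, start from $\theta_N(t)=0$ and define recursively

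$$\hat\theta_s=\frac{\theta_s}{\max(|\theta_s|,1/N)},\qquad Y_s(t)=\mathbb A\,\mathcal Q_{t,\hat\theta_s}(f^{<,s})-\operatorname{tr}_s\mathcal Q_{t,\hat\theta_s},\qquad\theta_{s-1}=\operatorname{proj}\Big(\theta_s+\frac{Y_s}{L\sqrt N}\Big).$$

Here proj is the projection on the unit ball. Note that $\theta_s(t)$ depends only on the stages above $s$. Below, $C_R$ does not depend on $N$, while $C'$ may depend on all the parameters.

**LEMMA 3.5.** (i) *We have $|Y_s|\le C_RL$. Over any run of consecutive stages,*

$$\Big|\sum Y_s\Big|\le\sum\langle\theta_s,Y_s\rangle+C_Rq/\sqrt N.$$

(ii) *If $|t-t'|\le2^{sL+M+3}$, then $q|\theta_s(t)-\theta_s(t')|\le C'$, and $|Y_{s'}(t)-Y_{s'}(t')|\le C'$ for $s'>s$.*

(iii) *Replacing $f$ by $f'$ changes $q\theta_s(t)$ by at most $C'\sum_I\omega_t(I)\min(1,|f_I-f'_I|)$.*

PROOF. The bound on $Y_s$ follows from Fact 3. For a unit vector $e$,

$$|\theta_{s-1}-e|^2\le|\theta_s-e|^2-\frac{2\langle e-\theta_s,Y_s\rangle}{L\sqrt N}+\frac{C_R^2}N.$$

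Summing gives (i), as in Zinkevich (2003).

The map $(f_I,f_{I'})\mapsto\mathbb A(f_I^<\otimes f_{I'}^<)$ is bounded and Lipschitz, and $Y_s$ is $C'L$-Lipschitz in $\theta_s$. Assertions (ii) and (iii) follow by downward induction on $s$, using (3.4) and its version for differences. □

### 3.4. The velocity

Let $(y_i,z_i)$, $i\le m$, be independent pairs as in Lemma 3.2(d). Write $\sigma_i,g_i,\tilde g_i,D_i$ for the fields at $y_i$.

The coordinates $\xi$ of $\sigma_i-z_i$, $y_i-z_i$ and $g_i-T(z_i)$ are centered and uniformly sub-Gaussian, and they tend to zero in probability. Hence there is a sequence $\eta_n\to0$, with $\eta_n\ge q^{-1/4}$, such that $Ee^{\lambda\xi}\le e^{\eta_n^2\lambda^2}$ for $|\lambda|\le\eta_n^{-3}$. Choose $j_0$ with $\eta_n^2q\le2^{j_0}<2\eta_n^2q$. Then $j_0\to\infty$ and $2^{j_0}=o(q)$.

Let $\iota$, $\iota_3$ and $\varphi$ be the averages, over $j_0+J<j\le j_0+2J$, of

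$$1\{\min(|\lambda_1|,|\lambda_3|)>2^{-j}\},\qquad1\{|\lambda_3|>2^{-j}\},\qquad1-\chi(2^j|\lambda|),$$

respectively. Put $c=1+(c_0-1)(1-\iota-\psi\varphi)$.

For $I$ in stage $s$, let $\hat\theta_I$ be the value of $\hat\theta_s$ at the left endpoint of $I$, computed from $f=y$. Define matrix-valued step functions by

$$\Psi_I=A_{\hat\theta_I}(\mathbb Ay_I^<),\qquad\Psi'_I=A'_{\hat\theta_I}(\mathbb Ay_I^<).$$

Let $\delta_i$ be the operator $\delta$ in the variable $y_i$. For a symbol $c'$ and a matrix-valued $F$, put

$$v_t(c',F)=\sum_{i,i'}\mathcal F_{c'}(1_i,1_{i'},1_t)\,\delta_iF_{i'},\qquad1\le t\le m.$$

Our velocity is

$$v=v(c,g)+v(\iota,\tilde g)+v(\psi,\Psi)+v((c_0-1)\psi,\Psi').\tag{3.8}$$

For a test function $f$, integration by parts gives

$$E\sum_t\langle v_t(c',F),\nabla_tf\rangle=\sum_{t,i,i'}\mathcal F_{c'}(1_i,1_{i'},1_t)\,E\langle F_{i'},\nabla_t\nabla_if\rangle.$$

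This vanishes if $c'$ is antisymmetric in $(\lambda_1,\lambda_3)$ and $F$ is symmetric, or the other way round. Only $v(1,g)$ survives in (3.8). By Lemma 3.2(a), $p_u^{\otimes m}$ thus solves the continuity equation with velocity $b^{-1/2}v$.

The superposition principle [Ambrosio, Gigli and Savaré (2008), Theorem 8.2.1] states that a solution with square-integrable velocity is the family of marginals of a random integral curve. We obtain an absolutely continuous process $y(u)$ with

$$y(u)\sim p_u^{\otimes m},\qquad\sqrt b\,\dot y_t(u)=v_t.\tag{3.9}$$

## 4. Oscillations of the error

Fix $u$. We write $A\approx B$ to mean the following: for every $\eta>0$, the parameters may be chosen, in the stated order, so that for large $n$ we have $|A-B|\le\eta q$, for all $t$ and $H$ at once, with probability $1-O(n^{-100})$. The symbol $\lesssim$ denotes the one-sided version. Statements below are understood to hold with this probability.

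By Fact 1, $\|f\|_t^2\le Cq$ for $f=y,z,\sigma,g$. Let $\Pi$ be the projection on the levels above $j_0$. We claim that

$$\|\Pi(\sigma-z)\|_t^2+\|\Pi(y-z)\|_t^2+\|\Pi(g-T(z))\|_t^2=o(q).\tag{4.1}$$

Indeed, a normalized sum of $2^{j_0}$ of the variables $\xi$ has tail at most $2e^{-s^2/(4\eta_n^2)}$ for $s\le\sqrt q$. Truncation at $\sqrt q$ therefore changes nothing, except on an event of superpolynomially small probability. The truncated sums have sub-Gaussian norm $O(\eta_n)$, and Fact 1 applies.

For a bilinear form $B$, write $\delta B[F]=\sum_{i,i'}B(1_i,1_{i'})\delta_iF_{i'}$. Put $\varsigma(x)=\frac12\operatorname{sgn}x-\pi^{-1}\operatorname{Si}(x)$, so that $|\varsigma(x)|\le\min(\frac12,1/|x|)$. The contribution of the symbol $\iota_3$ to the first two terms of (3.8) is $\mathcal L(t)-\mathcal L(t-1)$, where

$$\mathcal L(t)=\frac1J\sum_{j=j_0+J+1}^{j_0+2J}\ \sum_iD_i\int_{i-1}^i\varsigma(2^{-j}(t-x))\,dx.$$

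Hence $v_t=Z(t)-Z(t-1)$, with

$$Z(t)=\mathcal L(t)+\delta B_t^{c-\iota_3}[g]+\delta B_t^{\iota-\iota_3}[\tilde g]+\delta Q_t^1[\Psi]+\delta(Q_t^0-Q_t^1)[\Psi'].$$

Put $\bar Z(t)=\frac12(Z(t-1)+Z(t))$, and define $\bar{\mathcal L}$ in the same way. Finally, put

$$\tilde Q_t=B_t^{\psi\varphi}=\sum_l\rho_lK_{t,l},\qquad\rho_l=\min(1,(l-j_0-J)_+/J),$$

where the $K_{t,l}$ are the pieces of $Q^1_t$. In the next three lemmas, $Y_s$ and $\theta_s$ are computed from $f=z$.

**LEMMA 4.1.** *We have $v_t\approx D_t$, and*

$$\bar Z(t)\approx\bar{\mathcal L}(t)+\mathbb A\,\tilde Q_t[z^>,T(z^>)]+\sum_{s=1}^NY_s(t).\tag{4.2}$$

PROOF. STEP 1. Write

$$c-\iota_3=\psi\varphi+(\iota-\iota_3)+c_0(1-\iota-\varphi)+c_0(1-\psi)\varphi.$$

After division by $\lambda_3$, the second and third terms are bounded by $CJ^{-1}|\lambda|^{-1}\sum_j1_{U_j}$, where

$$U_j=\{\min(|\lambda_1|,|\lambda_3|)\le2^{1-j},\ |\lambda|\ge2^{-j}\}.$$

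Since $\iint_{U_j\cap U_{j'}}|\lambda|^{-2}\le C2^{-|j-j'|}$, the corresponding forms have Hilbert–Schmidt norm $O(J^{-1/2})$.

The form given by the last term has operator norm $O(\sqrt\gamma)$, by the Schur test with the weight $|\lambda|^{-1/2}$. Its part with $|\lambda|\ge1/m$ has Hilbert–Schmidt norm $O(\sqrt{\gamma q})$. Its other part has a kernel bounded by $C/m$ on $(0,m]^2$. None of these constants depends on $\gamma$. By Fact 2,

$$\delta B_t^{c-\iota_3}[g]\approx\delta\tilde Q_t[g],\qquad\delta B_t^{\iota-\iota_3}[\tilde g]\approx0.$$

STEP 2. We have

$$\delta\tilde Q_t[g]=\tilde Q_t[\sigma,g]-\sum_i\tilde Q_t(1_i,1_i)(g_i\sigma_i-\delta g_i).$$

The coefficients in the sum are $O(2^{-j_0})$ and have total absolute value $O(q)$. Also $E(g\sigma-\delta g)\to\bar T$. By Fact 2, the sum equals $\bar T\sum_I\tilde Q_t(h_I,h_I)+o(q)$.

In $\tilde Q_t[\sigma,g]$ we may replace $\sigma$ and $g$ by $z$ and $T(z)$. For the levels above $j_0$ this follows from (4.1). For the other levels it follows from Fact 3, since $\rho_l=0$ for $l\le j_0+J$.

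STEP 3. For $Q=Q_t^1$ or $Q=Q_t^0-Q_t^1$,

$$\delta Q[\Psi]=Q[\sigma,\Psi]-\sum_{I,I'}Q(h_{I'},h_I)\operatorname{div}_{y_{I'}}\Psi_I,$$

and likewise for $\Psi'$. By Lemma 3.5(iii), derivatives falling on $\hat\theta_I$ contribute $O(1)$ in total. The other derivatives vanish unless $I'=I$, and are bounded independently of $R$. When $|y_I|<R$, they equal the divergence of the linear map $A_{\hat\theta_I}$. Replacing them everywhere by this value costs at most $C\|y\|_t^2/R^2$.

By (4.1) and Lemma 3.5(ii) and (iii), $\hat\theta_I=\hat\theta_s(t)+o(1)$ whenever $I$ is in stage $s$ and $\operatorname{dist}(t,I)\le2^M|I|$. By Fact 3 we may thus use $\hat\theta_s(t)$ for every $I$ in stage $s$. We may also replace $\sigma$ and $y$ by $z$. Here the levels above $j_0$ are covered by (4.1). The other levels contribute $O(\sqrt{qj_0})$, because $\Psi_I$ and $\Psi'_I$ are bounded.

STEP 4. Split $z=z^<+z^>$. If $|z_{I'}|\le|z_I|$, the probability that $r$ separates these two numbers is at most $\log(|z_I|/|z_{I'}|)/\log R$. Hence $\mathbb A(|z_I^>||z_{I'}^<|)\le|z_I|^2/\log R$, and all the mixed terms together are at most $C\|z\|_t^2/\log R$.

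In the terms involving only $z^<$, and in the trace, replacing $\tilde Q_t$ by $Q_t^1$ costs $O(j_0)$. Discarding pairs from different stages costs $O(1)$. What is left of these terms is $\sum_sY_s(t)$. This proves (4.2) with $Z$ and $\mathcal L$ in place of $\bar Z$ and $\bar{\mathcal L}$.

By Lemma 3.5(ii) and the difference form of (3.4), the last two terms of (4.2) change by $o(q)$ between $t-1$ and $t$. Finally, $\mathcal L(t)-\mathcal L(t-1)-D_t$ is a linear form in the $D_i$ whose coefficients have $\ell^2$ norm at most $2^{-j_0/2}$. Both assertions follow. □

Let $t^{(s)}$ be $t$ rounded down to a multiple of $2^{(s-1)L}$. Let $\mathcal C_s(t)$ consist of the $I$ in stage $s$ with $\operatorname{dist}(t^{(s)},I)\le2^{M+1}|I|$. For $s=1$, add to this set all $I$ lying entirely within distance $2^{j_0+2J+2}$ of $t$. Then

$$\#\mathcal C_s(t)\le C2^ML+o(q).$$

Given $H$, let $s_H$ be the least $s\ge1$ with $2^{sL-2M}\ge3|H|$, or $N$ if this is smaller. We write $t\in H^*$ when the cell $(t-1,t]$ lies in $H^*$.

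**LEMMA 4.2.** *There are random vectors $c_H$ such that, for $t\in H^*$,*

$$\Big|\bar Z(t)-c_H-\sum_{s\le s_H}Y_s(t)\Big|+k_1V_u(y_t)\ \lesssim\ \frac{k_2}2\,\mathbb A\sum_{s\le s_H}\sum_{I\in\mathcal C_s(t)}|z_I^>|^2.$$

PROOF. By Lemma 3.5(ii), $Y_s$ is constant on $H^*$ up to $O(1)$ for $s>s_H$. Consider the terms of $\tilde Q_t[z^>,T(z^>)]$ which involve a level above $s_HL$. Those with $l\le s_HL-M$ are negligible by Fact 3. The others vary on $H^*$ by at most $C2^{-M}q$. We put all these constants into $c_H$.

By Fact 3, we may then replace $z^>$ by its restriction $f$ to $\bigcup_{s\le s_H}\mathcal C_s(t)$. Put $f'_I=\sqrt{\rho_{j(I)}}f_I$. Since $|\sqrt{\rho_l}-\sqrt{\rho_j}|\le(|l-j|/J)^{1/2}$, (3.4) gives

$$|\tilde Q_t[f,T(f)]-Q_t^1[f',T(f')]|\le CJ^{-1/2}\|z\|_t^2.$$

By Lemmas 2.1(i) and 3.4(i), for small $\gamma$,

$$|Q_t^1[f',T(f')]|\le\frac{k_2}2\sum_I\rho_{j(I)}|f_I|^2.\tag{4.3}$$

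We turn to $\bar{\mathcal L}(t)$. Let $O_j$ be the union of the dyadic interval of length $2^j$ containing the cell $t$ and its two neighbors. The terms with $i\notin O_j$ form a linear combination of the $D_i$ with coefficients at most $CJ^{-1}\min(1,2^{j_0+2J}/|t-i|)$. By Fact 2 it is at most $Cq/J+o(q)$.

The other weights are at most $\frac12$, and the weight of $D_t$ is zero because $\varsigma$ is odd. Lemma 3.2(c) and (d) give

$$|\bar{\mathcal L}(t)|+k_1V_u(y_t)\lesssim\frac{k_2}{2J}\sum_j\sum_{i\in O_j}|z_i|^2.$$

Expand each inner sum by Parseval's identity. The averages over the three intervals contribute a form of norm $O(1/J)$ and bounded trace, which is negligible by Fact 1. Each $|z_I|^2$ receives a weight at most $1-\rho_{j(I)}+1/J$.

Only $o(q)$ intervals occur, all of them in $\mathcal C_1(t)$. Their small parts $z_I^<$ therefore contribute $o(q)$, and the extra $1/J$ contributes at most $Cq/J$. Adding (4.3), whose weights are the complementary ones, completes the proof. □

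Let $\mathcal E_t$ be independent standard exponential variables, independent of $(y,z)$. Let $\mathcal R_H$ be the radius of the union, over $t\in H^*$, of the closed balls with centers $\bar Z(t)$ and radii $k_1(V_u(y_t)+\mathcal E_t)$.

**LEMMA 4.3.** *We have $\mathcal R_H\lesssim k(2\log|H|+M_{H,u})$, where $Ee^{M_{H,u}}\le C'2^{C_dL}$ and $C_d$ depends only on $d$.*

PROOF. STEP 1. The center of the smallest enclosing ball is a convex combination of $d+1$ contact points. Hence there are points $x_0,\dots,x_d$ in the balls of cells $t_0,\dots,t_d$, unit vectors $e_i$, and weights $\mu_i\ge0$ of sum 1, such that

$$\sum\mu_ie_i=0,\qquad\mathcal R_H=\sum\mu_i\langle e_i,x_i\rangle.\tag{4.4}$$

For $s\le s_H$, let $\mathcal P_s$ be the partition of $\{0,\dots,d\}$ generated by the relation $|t_i-t_{i'}|\le2^{(s+1)L}$. Then $\mathcal P_s$ refines $\mathcal P_{s+1}$. Call $s$ *regular* if no distance $|t_i-t_{i'}|$ lies in $(2^{(s-1)L},2^{(s+1)L}]$.

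At most $d(d+1)$ stages are irregular. In a regular stage, the classes have diameter at most $2^{(s-1)L}$. Along a run of consecutive regular stages, the partition does not change.

For a class $P$, let $t_P$ be its first point. Put $\mu(P)=\sum_{i\in P}\mu_i$ and $\nu(P)=\min(\frac32\mu(P),1)$. By (4.4),

$$\Big|\sum_{i\in P}\mu_ie_i\Big|\le\min(\mu(P),1-\mu(P))\le\tfrac23\nu(P).$$

Discard the irregular stages, at a cost $O(C_RL)$. On each run and each class, apply Lemma 3.5(ii) and then Lemma 3.5(i). We obtain

$$\sum_i\mu_i\Big\langle e_i,\sum_{s\le s_H}Y_s(t_i)\Big\rangle\lesssim\sum_{s\text{ regular}}\ \sum_{P\in\mathcal P_s}\tfrac23\nu(P)\,\langle\theta_s,Y_s\rangle(t_P^{(s)}).\tag{4.5}$$

The stages with $|\theta_s|<1/N$ contribute $O(C_RL)$ in all. For the others, $\hat\theta_s$ is a unit vector and (3.7) applies. By Fact 3, we may thus replace $\langle\theta_s,Y_s\rangle(t_P^{(s)})$ by $\mathbb A\,O_{s,P}$, where

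$$O_{s,P}=1\{|\theta_s|\ge1/N\}\,|\theta_s|\,T_{\hat\theta_s}\Big\{Q^0(\zeta,\zeta)-\sum_{I\in\mathcal C_s(t_P)}Q^0(h_I,h_I)\Big\},\qquad\zeta=\sum_{I\in\mathcal C_s(t_P)}\langle\hat\theta_s,z_I^<\rangle h_I.$$

Here $\theta_s$ and $Q^0$ are evaluated at $t_P^{(s)}$. Set $O_{s,P}=0$ for irregular $s$.

STEP 2. Put $\mathcal C_{s,P}=\bigcup_{i\in P}\mathcal C_s(t_i)$, and

$$\Theta_{s,P}=\frac2{3k}O_{s,P}+\frac{k_2}{2k}\sum_{I\in\mathcal C_{s,P}}|z_I^>|^2+1\{s=1\}\frac{k_2}k\sum_{t\in\{t_i:\,i\in P\}}\mathcal E_t-\frac43L\log2.$$

We have $\mu(P)\le\nu(P)$ and $\sum_{P\in\mathcal P_s}\nu(P)\le\frac32$. Lemma 4.2, (4.4) and (4.5) therefore give

$$\mathcal R_H\lesssim2k\,s_HL\log2+k\,\mathbb A\sum_{s,P}\nu(P)\Theta_{s,P}.\tag{4.6}$$

Call a family $\mathcal T$ of pairs $(s,P)$ a *tree* if, together with any pair, it contains all the pairs $(s',P')$ with $s<s'\le s_H$ and $P'\supset P$. The empty family is allowed. For $0<\lambda<1$, the pairs with $\nu(P)>\lambda$ form a tree. Integrating in $\lambda$ shows that the last term of (4.6) is at most $kM_{H,u}$, where

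$$M_{H,u}=\mathbb A\max_{t_0,\dots,t_d\in H^*}\ \max_{\mathcal T}\sum_{(s,P)\in\mathcal T}\Theta_{s,P}.$$

Also $s_HL\log2\le\log|H|+L\log2+C'$, and $L\log 2\approx0$.

STEP 3. Fix $r$, the points $t_i$ and a tree. Condition on the stages above $s$, which determine $\theta_s$. The variables $\Theta_{s,P}$, $P\in\mathcal P_s$, then depend on disjoint sets of independent variables.

Decompose according to the set $\mathcal B$ of those $I\in\mathcal C_{s,P}$ with $|z_I|>r$. Each element of $\mathcal B$ contributes a factor at most

$$\epsilon_R=E\big(e^{k_2|G|^2/(2k)};\,|G|>R\big),$$

which tends to zero as $R\to\infty$. The centered form in the remaining coefficients is, up to $O(\#\mathcal B)$, the conditional expectation of the full centered Gaussian form.

We may thus use Jensen's inequality and Lemma 3.4(ii), with $\beta_0=2\kappa/(3k)$. For large $R$ and $n$, the conditional expectation of $e^{\Theta_{s,P}}$ is at most

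$$C(1+C\epsilon_R)^{\#\mathcal C_{s,P}}\,2^{0.33L+o(L)}\,2^{-4L/3}\le2^{-L}.$$

Integrating the stages in increasing order gives $E\exp\sum_{\mathcal T}\Theta_{s,P}\le2^{-L\#\mathcal T}$.

It remains to count the distinct sums. The number of choices of the partitions, the regular stages and the tree is bounded. Given these, the sum is determined by the points $t_i^{(s)}$, for $i\in P$ and $(s,P)\in\mathcal T$.

Choose these points from the top down. There are boundedly many choices for the $t_i^{(s_H+1)}$. Each regular pair then offers at most $3^d2^L$ choices, and each irregular pair at most $2^{(d+1)L}$. There are therefore at most $C'2^{L\#\mathcal T+C_dL}$ distinct sums for each tree. Bound the maximum of the exponentials by their sum, and apply Jensen's inequality to $\mathbb A$. □

PROOF OF PROPOSITION 2.1. Take the process (3.9). By Lemma 3.2(a), outside an event of probability $O(n^{-100})$ we may identify $\sqrt b\,y_t(0)$ and $\sqrt b\,y_t(1)$ with the increments of $W$ and $S$ on cell $t$. Fill in the cells independently, using the conditional laws given these increments.

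Let $\Omega_t$ be the variable of Lemma 3.3 for cell $t$. A conditional quantile transformation gives standard exponential variables $\mathcal E_t$, independent of each other and of the flow, such that

$$\Omega_t\le k_1(V_1(y_t(1))+\mathcal E_t)+C_0b\tag{4.7}$$

for all $t$, outside an event of the same size. The analogous quantity for $W$ is at most $C_d\sqrt{bq}$. We choose $\varepsilon_0$, before all the other parameters, so that $C_0b+C_d\sqrt{bq}\le\eta q/4$.

Lemmas 4.1 and 4.3 hold for each $u$ outside an event of probability $O(n^{-100})$. We also have the crude bound $|Z(t)|\le C'm^3(1+\max|y_i|^2)$. By the Cauchy–Schwarz and Markov inequalities and Fubini's theorem, the exceptional events contribute at most 1 to each integral below, with probability $1-O(n^{-2})$.

By Lemma 3.2(c), Lemma 4.1 and the bound $|\nabla V_u|\le C\sqrt b$, the oscillation of $u\mapsto V_u(y_t(u))$ is at most

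$$o(q)+C\int_0^1|v_t-D_t|\,du\le\eta q/(4k_1).$$

By (3.9), the mean of the errors $S-W$ at the two ends of cell $t$ equals $\int_0^1(\bar Z_u(t)-Z_u(0))\,du$. In view of (4.7), all the errors in this cell lie within

$$\int_0^1k_1(V_u(y_t(u))+\mathcal E_t)\,du+\eta q/2$$

of that point. Average the centers of the enclosing balls over $u$. The radius in (2.4) is then at most $\int_0^1\mathcal R_{H,u}\,du+\eta q/2$.

Lemma 4.3 gives (2.4) with $M_H=\int_0^1M_{H,u}\,du$. By Jensen's inequality, $Ee^{M_H}\le C'2^{C_dL}\le n^\eta$ when $N$ is large. □

## 5. Applications

### 5.1. Projections

Formula (2.1) is a supremum over lines. This gives a Cramér–Wold principle for strong approximation.

**COROLLARY 5.1.** *Under* (C.1) *and* (C.2), *the best constant for $X$ in the Euclidean norm is $\sup_{|e|=1}\kappa(\langle e,X\rangle)$. If the coordinates of $X$ are independent, it is the largest of their constants.*

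PROOF. The first assertion is (2.1). For the second, add the inequalities (2.2) for the coordinates, and use $|\theta_i|\le|\theta|$. □

Thus a single coupling approximates all the projections at once, with the constant which the worst of them requires on its own. There is no loss depending on the dimension.

### 5.2. The Poisson process and the uniform quantile process

For centered Poisson steps of mean one, $\Lambda(\theta)=e^\theta-1-\theta$. Then (2.2) holds with $w=1/2$, by Bernstein's bound for $\theta>0$, and by $e^{-x}\ge(2-x)/(2+x)$ for $\theta=-x<0$. Letting $\theta\to-\infty$ shows that $w$ cannot be lowered, so $\kappa=1/4$.

For centered standard exponential steps, $\Lambda(\theta)=\int_0^\theta t(1-t)^{-1}dt$ for $\theta<1$. Here (2.2) holds with $w=1$, and $\Lambda(1)=\infty$. Hence $\kappa=1/2$.

Let $\beta_n(t)=\sqrt n(U_{\lceil nt\rceil,n}-t)$, $0<t\le1$, be the uniform quantile process. Csörgő and Révész (1978) approximated it by a Brownian bridge at the rate $n^{-1/2}\log n$.

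**COROLLARY 5.2.** *For each $n$, the process $\beta_n$ can be coupled with a Brownian bridge $B_n$ so that*

$$\frac{\sqrt n}{\log n}\sup_{0<t\le1}|\beta_n(t)-B_n(t)|\to\frac12\quad\text{in probability.}$$

*For any couplings and any $\varepsilon>0$, the left side exceeds $\frac12-\varepsilon$ with probability tending to one.*

PROOF. With centered exponential steps, we may write

$$n\Big(U_{j,n}-\frac j{n+1}\Big)=\frac n{n+1+S_{n+1}}\Big(S_j-\frac j{n+1}S_{n+1}\Big).$$

Dropping the first factor changes the right side by $O_P(1)$, uniformly in $j$. Apply both bounds of Theorem 2.2 at time $n+1$, with $\varepsilon$ tending slowly to zero. Take $B_n(t)=(n+1)^{-1/2}(W((n+1)t)-tW(n+1))$. The oscillations of $W$ on unit intervals are $O_P(\sqrt{\log n})$, and the upper bound follows.

Conversely, the largest uniform spacing is $(1+o_P(1))n^{-1}\log n$. Thus $\sqrt n\beta_n$ has a jump of size $(1+o_P(1))\log n$, whereas $B_n$ is continuous. □

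For the quantile process, then, the jumps permitted in the limit set $\Gamma_c$ of Deheuvels and Mason (1992) account for the whole approximation error, to first order.

### 5.3. Conclusion

The Euclidean norm and the identity covariance enter through the bound on $T$ in Lemma 2.1 and through (4.3). We have not treated other norms. Nor do we determine the best constant for the expected error, since the Cameron–Martin shift succeeds only with probability $1-n^{-c}$.

## References

AMBROSIO, L., GIGLI, N. and SAVARÉ, G. (2008). *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, 2nd ed. Birkhäuser, Basel.

BANACH, S. (1938). Über homogene Polynome in $(L^2)$. *Studia Math.* **7** 36–44.

BÁRTFAI, P. (1966). Die Bestimmung der zu einem wiederkehrenden Prozess gehörenden Verteilungsfunktion aus den mit Fehlern behafteten Daten einer einzigen Realisation. *Studia Sci. Math. Hungar.* **1** 161–168.

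BEREZIN, F. A. (1972). Covariant and contravariant symbols of operators. *Math. USSR-Izv.* **6** 1117–1151.

BHATTACHARJEE, C. and GOLDSTEIN, L. (2016). On strong embeddings by Stein's method. *Electron. J. Probab.* **21**.

BLACKWELL, D. (1956). An analog of the minimax theorem for vector payoffs. *Pacific J. Math.* **6** 1–8.

BOGOVSKIĬ, M. E. (1979). Solution of the first boundary value problem for the equation of continuity of an incompressible medium. *Soviet Math. Dokl.* **20** 1094–1098.

BRETAGNOLLE, J. and MASSART, P. (1989). Hungarian constructions from the nonasymptotic viewpoint. *Ann. Probab.* **17** 239–256.

CHATTERJEE, S. (2012). A new approach to strong embeddings. *Probab. Theory Related Fields* **152** 231–264.

CSÖRGŐ, M. and RÉVÉSZ, P. (1978). Strong approximations of the quantile process. *Ann. Statist.* **6** 882–894.

DEHEUVELS, P. and DEVROYE, L. (1987). Limit laws of Erdős–Rényi–Shepp type. *Ann. Probab.* **15** 1363–1386.

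DEHEUVELS, P. and MASON, D. M. (1992). Functional laws of the iterated logarithm for the increments of empirical and quantile processes. *Ann. Probab.* **20** 1248–1287.

EINMAHL, U. (1989). Extensions of results of Komlós, Major, and Tusnády to the multivariate case. *J. Multivariate Anal.* **28** 20–68.

ERDŐS, P. and RÉNYI, A. (1970). On a new law of large numbers. *J. Analyse Math.* **23** 103–111.

HSU, D., KAKADE, S. M. and ZHANG, T. (2012). A tail inequality for quadratic forms of subgaussian random vectors. *Electron. Commun. Probab.* **17**, no. 52.

KOMLÓS, J., MAJOR, P. and TUSNÁDY, G. (1975, 1976). An approximation of partial sums of independent RV's and the sample DF. I, II. *Z. Wahrsch. Verw. Gebiete* **32** 111–131; **34** 33–58.

KRISHNAPUR, M. (2020). One idea and two proofs of the KMT theorems. arXiv:2008.03287.

MOSER, J. (1965). On the volume elements on a manifold. *Trans. Amer. Math. Soc.* **120** 286–294.

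*The positivity barrier in empirical-to-Gaussian approximation* (2026). Preprint, arXiv:2612.19842.

RUDELSON, M. and VERSHYNIN, R. (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.* **18**, no. 82.

YE, H. and AUSTERN, M. (2025). Computable bounds for strong approximations with applications. arXiv:2508.03833.

ZAITSEV, A. YU. (1998). Multidimensional version of the results of Komlós, Major and Tusnády for vectors with finite exponential moments. *ESAIM Probab. Statist.* **2** 41–108.

ZINKEVICH, M. (2003). Online convex programming and generalized infinitesimal gradient ascent. *Proc. 20th Internat. Conf. Machine Learning* 928–936.
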